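# Over-Relaxation in Inexact Policy Iteration: An Asymptotically Sharp Cubic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inexact policy iteration for finite discounted Markov decision processes (MDPs) with Richardson's method, with step size $1/\nu$, as inner solver. Gargiani, Sieber, Balta, Liao-McPherson and Lygeros showed that this solver contracts for $\nu>(1+\gamma)/2$, and that on regular MDPs a suitable $\nu<1$ makes it faster than value iteration. We determine, asymptotically as the discount factor $\gamma$ tends to one, how much over-relaxation the outer iteration tolerates. For a stopping parameter $\alpha\in[8(1-\gamma)^2,1/e]$ and for $\nu\in[1/2,1)$, the threshold is
$$1-\nu=(e+o(1))(1-\gamma)^3 .$$
With less over-relaxation, the method converges on every MDP from every starting point. With more, it has an attracting cycle of suboptimal policies on a regular MDP with $O((1-\gamma)^{-2})$ states, although the evaluation of every policy of that MDP is accelerated. We also find the sharp constant for each fixed $\alpha\in(1/e,1)$. For a fixed number $w$ of inner steps, with $2\le w=O(1/(1-\gamma))$, the threshold is asymptotic to $(1-\gamma)^2/((w-1)\gamma^w)$. The underlying conditions are explicit. For $\gamma=0.9$ and $\alpha=0.1$, the method always converges at $\nu=0.998$ and can cycle at $\nu=0.995$.

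## 1 Introduction

Policy iteration solves a linear system at every step, which is expensive for large MDPs. Optimistic policy iteration (OPI) replaces this solve by finitely many steps of value iteration (VI), and still converges from any starting point [1, 11]. Inexact policy iteration [4, 6] admits other linear solvers, and stops them once the residual has dropped by a factor $\alpha$.

The simplest such solver is Richardson's method, which multiplies the VI correction by $1/\nu$. Gargiani et al. [4] prove that it contracts in the infinity-norm for $\nu>(1+\gamma)/2$. They also prove that on a regular MDP, one in which every policy has a primitive transition matrix, its rate is better than $\gamma$ for all $\nu$ in an interval $(\underline\nu,1)$. The step size is a user option in the solver madupite [5]. Both results concern a single policy. The global convergence results of [4] for the full method require a small discount factor or additional assumptions. This leaves open whether the acceleration can be used without losing the global convergence of OPI.

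Over-relaxation has a long history in dynamic programming [10, 12]. If all self-transition probabilities are at least $\sigma$, the update remains monotone for $\nu\ge1-\gamma\sigma$, which is the factor of Reetz [12]. With one inner step, the method is relaxed VI and converges for $\nu>(1+\gamma)/2$ [7].

The known failures of related methods have other causes. Momentum can make policy evaluation itself diverge [7]. OPI can cycle under asynchronous updates [14] or nonuniform sampling [3]. Adversarial evaluation errors can be amplified by a factor of order $(1-\gamma)^{-2}$ [2, 8]. In our setting the updates are synchronous, the inner solver converges for every policy, and no error is injected. We are not aware of an earlier threshold or counterexample for it.

We contribute the following:

- an explicit condition for global convergence with $\nu<1$, which allows the number of inner steps to vary (Theorem 1);
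- an explicit family of regular MDPs on which over-relaxation accelerates every policy evaluation and the outer iteration cycles (Theorem 3);
- a proof that the two match as $\gamma\to1$, leading constant included, in the parameter ranges given in the abstract (Theorems 5 and 6).

In those ranges, with the stopping condition, a step size that is safe on all regular MDPs improves the rate $\gamma$ of VI by only $O((1-\gamma)^4)$.

Two ideas come from earlier work. The convergence proof tracks one-sided residuals and errors separately, as in the analysis of modified policy iteration in [13]. The counterexample uses a costly self-loop that becomes greedy at one state after another, as in [2, Example 6.4] and [8]. There the loop is triggered by prescribed errors. Here the solver has to produce these errors itself and sustain them forever.

Section 2 describes the methods. Sections 3 and 4 treat convergence and cycling, and Section 5 derives the thresholds. Section 6 evaluates the conditions for $\gamma=0.9$.

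### 1.1 Notation

We write $\Vert\cdot\Vert$ for the infinity-norm, $\rho(\cdot)$ for the spectral radius and $\mathbf 1$ for the vector of ones. Inequalities involving vectors hold entrywise. The relation $a\sim b$ means that $a/b\to1$ as $\gamma\to1$.

## 2 Inexact Policy Iteration with Richardson's Method

An MDP has finite state and action sets, transition probabilities $P(s,a,s')$, costs $g(s,a)$ and a discount factor $\gamma\in(0,1)$. For a deterministic stationary policy $\pi$, let $T_\pi V=g^\pi+\gamma P^\pi V$, and let $TV=\min_\pi T_\pi V$. The fixed points of these operators are $V^\pi$ and $V^*$. A policy is greedy for $V$ if $T_\pi V=TV$.

At outer iteration $k$, we choose a policy $\pi$ greedy for $V_k$ and compute
$$\theta_0=V_k,\qquad \theta_{m+1}=\theta_m+\frac1\nu\,(T_\pi\theta_m-\theta_m),\qquad V_{k+1}=\theta_{w_k}.\tag{1}$$
In the method **iRich-PI** of [4], with parameter $\alpha\in(0,1)$, the number $w_k$ is the smallest $m$ such that
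$$\Vert T_\pi\theta_m-\theta_m\Vert\le\alpha\,\Vert T_\pi\theta_0-\theta_0\Vert .\tag{2}$$
The method terminates if $V_k=V^*$, so $w_k\ge1$. We call the variant with a constant $w_k=w$ **Rich-OPI**.

Throughout, $0<\nu<1$ and
$$\eta=\frac1\nu-1,\qquad \beta=\gamma-\eta(1-\gamma)=1-\frac{1-\gamma}{\nu},\qquad \zeta=\beta+2\eta .$$
The iteration matrix of (1) is $R_\pi=(1+\eta)\gamma P^\pi-\eta I$. It satisfies $\Vert R_\pi\Vert\le\zeta$, and $\zeta<1$ exactly when $\nu>(1+\gamma)/2$. It also satisfies $R_\pi\mathbf 1=\beta\mathbf 1$, so $\rho(R_\pi)\ge\beta$ on every MDP.

It is convenient to use the relaxed action values
$$Q_V(s,a)=\frac1\nu\Big(g(s,a)+\gamma\sum_{s'}P(s,a,s')V(s')\Big)-\eta V(s).$$
The greedy actions at $s$ are the minimizers of $Q_V(s,\cdot)$, and the inner step reads $\theta_{m+1}(s)=Q_{\theta_m}(s,\pi(s))$.

**Definition 1 (cycling instance).** An MDP is a *cycling instance* for one of these methods if the following hold.

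1. All transition probabilities are positive, and $\rho(R_\pi)=\beta<\gamma$ for every policy $\pi$.
2. From $V_0=0$ the iterates are periodic and nonconstant, and every greedy policy encountered is suboptimal.
3. Every $V_0$ in a neighborhood of $0$ generates the same policies, and its iterates approach this periodic orbit.

A cycling instance is regular. On it, the inner solver attains for every policy the best rate that its step size permits.

## 3 Global Convergence

For $\nu=1$ the matrix $R_\pi$ is nonnegative, so the positive part of $TV_k-V_k$ decays geometrically. For $\nu<1$, large negative entries of this vector can create new positive ones. The next theorem controls this feedback.

**Theorem 1 (global convergence).** *Let $\zeta<1$ and let $\mathcal W$ be a nonempty set of positive integers. With the convention $1/\infty=0$, put*
$$W=\sup\mathcal W,\qquad B=\max_{w\in\mathcal W}w\zeta^{w-1},\qquad K=\frac{1-1/W+2\eta}{1-\zeta}.$$
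*Assume that each $w\in\mathcal W$ satisfies*
$$w\eta\le1\quad\text{or}\quad\zeta^w\le(1-\gamma)\eta^2,\tag{3}$$
*and that*
$$(K+2)\eta<1,\qquad \eta(1+KB)\le1-\gamma .\tag{4}$$
*Then, for every MDP with discount factor $\gamma$, every $V_0$ and every sequence $w_k\in\mathcal W$, iteration (1) converges R-linearly to $V^*$.*

*Proof.* Fix one outer iteration. Write $V=V_k$, $V'=V_{k+1}$, $w=w_k$, $P=P^\pi$ and $d=TV-V$. Let $x,v\ge0$ be the smallest numbers with
$$-v\le V-V^*\le x,\qquad d\le v,$$
and define $x',v'$ in the same way for $V'$. Since $-\gamma v\le TV-V^*\le\gamma x$, we have $d\ge-(x+v)$.

Introduce the polynomials
$$p(z)=((1+\eta)z-\eta)^w,\qquad \phi(z)=\frac{1-p(z)}{1-z},\qquad f(z)=\phi(z)-1 .$$
From $V'-V^\pi=p(\gamma P)(V-V^\pi)$ and $V^\pi-V=(I-\gamma P)^{-1}d$ we obtain
$$T_\pi V'-V'=p(\gamma P)d,\qquad V'=TV+f(\gamma P)d,\tag{5}$$
$$V'-V^*=p(\gamma P)(V-V^*)+\phi(\gamma P)(T_\pi V^*-V^*).\tag{6}$$

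For a polynomial $u(z)=\sum_j u_jz^j$, let $u^\pm=\sum_j\max(\pm u_j,0)\gamma^j$. Because $P$ is stochastic, a vector $y$ with $-b\le y\le a$ satisfies
$$u(\gamma P)y\le u^+a+u^-b=u(\gamma)a+u^-(a+b).\tag{7}$$
For $p$ we have $p^++p^-=\zeta^w$ and $p^-=(\zeta^w-\beta^w)/2\le w\eta\zeta^{w-1}\le\eta B$. Hence (5) gives
$$TV'-V'\le T_\pi V'-V'\le\zeta^wv+\eta Bx .\tag{8}$$

Next we bound $V^*-V'$ and $f^-$ in the two cases of (3).

*Case $w\eta\le1$.* The coefficients $p_w,p_{w-1},\dots,p_0$ alternate in sign and decrease in modulus, and $p_w>0$. Therefore $\phi_j=\sum_{i>j}p_i\ge0$ for all $j$. Since $T_\pi V^*\ge V^*$, equations (6) and (7) give $V^*-V'\le\zeta^wv+\eta Bx$. The only coefficient of $f$ that can be negative is $f_0=-(-\eta)^w$, so $f^-\le\eta^2$.

*Case $\zeta^w\le(1-\gamma)\eta^2$.* Here
$$V^*-V'\le V^\pi-V'=p(\gamma P)(I-\gamma P)^{-1}d\le\eta^2(x+v).$$
Expanding $f(z)=z/(1-z)-p(z)/(1-z)$ in powers of $z$ shows that $f^-\le\zeta^w/(1-\gamma)\le\eta^2$.

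In both cases, together with (8),
$$v'\le(\eta B+\eta^2)x+(\zeta^w+\eta^2)v .$$
Let $Z=\sum_{j<w}\zeta^j$, so that $1\le Z\le W$. Then $f(\gamma)=(1+\eta)\sum_{j<w}\beta^j-1\le(1+\eta)Z-1$. By (5) and (7),
$$x'\le(\gamma+\eta^2)x+\big((1+\eta)Z-1+2\eta^2\big)v .$$
The definition of $K$ gives $K(1-\zeta^w)=(1-1/W+2\eta)Z\ge(1+\eta)Z-1+\eta$. Combining the last three inequalities,
$$x'+Kv'\le\big(\gamma+\eta KB+(K+1)\eta^2\big)x+\big(K-\eta+(K+2)\eta^2\big)v .$$
By (4), the first coefficient is less than $1$ and the second is less than $K$. Neither depends on $k$. Thus $x+Kv$ decays geometrically, and $\Vert V-V^*\Vert\le\max(x,v)$ concludes the proof. ∎

For small $\eta$ and unrestricted $w_k$, we have $K\approx1/(1-\gamma)$ and $B\approx1/(e(1-\gamma))$. Condition (4) then reads roughly $\eta\le e(1-\gamma)^3$. We now construct an MDP on which all the losses in this estimate occur together.

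## 4 Cycling on Regular MDPs

The example is a ring of blocks, each with $w$ states. In every outer iteration, the values in one block collapse from a high level $M$. Over-relaxation makes the last state of that block overshoot to $-1$. The overshoot makes a costly self-loop greedy there, and evaluating this loop raises the other blocks. By the time the collapse returns to a block, its values are back at $M$.

### 4.1 The Overshoot

Fix an integer $w\ge2$ and numbers $\lambda,\delta>0$. Define
$$\mu=\lambda+\delta,\quad S_m=\sum_{j=0}^{m-1}\lambda^j,\quad J=S_w-1,\quad M=\frac{1-\mu^w}{\mu^w-\lambda^w},\quad \tau=\frac{(w+1)\delta}{\mu},$$
where $S_0=0$. We assume
$$\lambda\ge\tfrac12,\qquad\mu+\delta<1,\qquad\tau\le\tfrac14,\qquad M\tau^3\le1,\tag{9}$$
$$J<M<\frac{J}{1-\lambda}.\tag{10}$$
The upper bound in (10) will determine the threshold.

The collapse of a block is described by the array
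$$y_m(0)=S_m-1,\qquad y_0(i)=M,\qquad y_{m+1}(i)=\mu\,y_m(i-1)-\delta\,y_m(i),\tag{11}$$
where $m\ge0$ and $1\le i\le w$.

**Lemma 2 (overshoot).** *Under (9) and (10), $y_w(w)=-1$. Moreover, $|y_w(i)|\le M$ and $y_{w+1}(i)>0$ for $1\le i\le w$.*

*Proof.* Unrolling (11) gives, for $n\ge i\ge1$,
$$y_n(i)=M\sum_{m=n-i+1}^{n}\binom nm\mu^{n-m}(-\delta)^m+\mu^i\sum_{m=0}^{n-i}\binom{i-1+m}{m}(-\delta)^m(S_{n-i-m}-1).\tag{12}$$
The first sum collects the terms that end at the initial data. The second collects those that first reach index $0$ after $i+m$ steps. For $n=i=w$ we get $y_w(w)=M(\lambda^w-\mu^w)-\mu^w=-1$.

Since $1-\mu^w\ge w(1-\mu)\mu^{w-1}$ and $\mu^w-\lambda^w\le w\delta\mu^{w-1}$, we have $M\ge(1-\mu)/\delta>1$. For $m\le w$ the boundary values $y_m(0)$ therefore lie in $[-1,J]\subset[-M,M]$. As $\mu+\delta<1$, induction gives $|y_w(i)|\le M$.

For the last claim, put $n=w+1$ and $l=n-i\in\{1,\dots,w\}$, and let
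$$t_m=\binom nm\mu^{n-m}\delta^m,\qquad c_m=\mu^i\binom{i-1+m}{m}\delta^m .$$
Then $t_{m+1}\le\tau t_m/(m+1)$, $c_{m+1}\le\tau c_m$ and $0<c_l\le t_l$. Formula (12) becomes
$$y_n(i)=M\sum_{m=l+1}^n(-1)^mt_m+\sum_{m=0}^{l-1}(-1)^mc_m(S_{l-m}-1)-(-1)^lc_l .$$
Both sums alternate and have terms of nonincreasing modulus. The second is at least $(1-\tau)\mu^i(S_l-1)\ge0$.

If $l$ is odd, the first sum is nonnegative and the last term is positive, so $y_n(i)>0$. If $l$ is even, then $S_l-1\ge\lambda$ and
$$y_n(i)\ge(1-\tau)\lambda\mu^n-t_2-Mt_3\ge\mu^n\Big((1-\tau)\lambda-\frac{\tau^2}2-\frac{M\tau^3}6\Big).$$
By (9), the bracket is at least $3/8-1/32-1/6>0$. ∎

### 4.2 The Ring

**Theorem 3 (cycling).** *Assume (9), (10) and*
$$\delta\le\eta,\qquad\lambda+2\delta<\beta .\tag{13}$$
*Let $N$ be the smallest positive integer with $M<JS_{N-1}$. Then Rich-OPI with $w$ inner steps has a cycling instance with $Nw+1$ states and $N$ actions. The same holds for iRich-PI whenever*
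$$\frac{\mu^w}{M}+(\mu+\delta)^w-\mu^w<\alpha<\mu^{w-1}-w\delta .\tag{14}$$

*Proof.* By (10), $N$ exists and $N\ge3$. Define
$$h=\frac{M-J}{S_{N-2}},\qquad q_j=hS_j\quad(j\ge0),\qquad M_j=J+q_{j-1}\quad(j\ge1).$$
Then $q_0=0$, $M_1=J$ and $M_{N-1}=M$. The sequence $q_j$ is increasing and satisfies $q_{i+j}\le q_i+q_j$. The choice of $N$ gives $0<h<\lambda J$, and hence
$$q_j=\lambda q_{j-1}+h<\lambda M_j\qquad(j\ge1).\tag{15}$$

*Step 1: the MDP.* There is an absorbing state $o$, and there are states $(t,i)$ with $t\in\mathbb Z/N\mathbb Z$ and $1\le i\le w$. We call $t$ the block, and write $(t,0)$ for $(t-1,w)$. The actions at $(t,i)$ are the following.

- The action *step* costs $0$. It moves to $(t,i-1)$ with probability $\nu\mu/\gamma$ and stays with probability $\nu(\eta-\delta)/\gamma$.
- For $0\le a\le N-2$, the action *jump $a$* costs $\nu(\lambda+q_a)$. It moves to $(t+a,w)$ with probability $\nu\lambda/\gamma$ and stays with probability $\nu\eta/\gamma$. These probabilities are added if the two states coincide.

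For each action the listed probabilities are nonnegative by (13), and their sum is $\nu(\lambda+\eta)/\gamma<\nu(\beta+\eta)/\gamma=1$. The remaining probability goes to $o$. At $o$, step costs $0$ and each jump costs $1$.

Thus $V^*=0$, and every policy that uses a jump is suboptimal. If $V(o)=0$, then
$$Q_V((t,i),\text{step})=\mu V(t,i-1)-\delta V(t,i),$$
$$Q_V((t,i),\text{jump }a)=\lambda+q_a+\lambda V(t+a,w).$$

*Step 2: the orbit.* At time $k$, say that block $t$ has *age* $j=(k-t)\bmod N$. Define $U_k(o)=0$ and
$$U_k(t,i)=\begin{cases}y_w(i),&j=0,\\ M_j,&1\le j\le N-1.\end{cases}$$
The sequence $U_k$ is periodic and nonconstant, and $U_k(k,w)=-1$ by Lemma 2. We show that one outer iteration maps $U_k$ to $U_{k+1}$.

*Step 3: the greedy policy.* We claim that the unique greedy action for $U_k$ is jump $j$ at ages $j\le N-2$, and step at age $N-1$. At $o$ it is clearly step.

Let $j\le N-2$. Jump $j$ targets $(k,w)$, so its value is $q_j$. A jump $a\ne j$ targets a block of age $j'=(j-a)\bmod N\ge1$. Since $a+j'\ge j$, inequality (15) shows that its value is
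$$\lambda+q_a+\lambda M_{j'}>q_a+q_{j'}\ge q_j .$$
It remains to compare with step. If $j\ge1$, the state $(t,i-1)$ has value $M_j$ or $M_{j+1}$, so step has value at least $\lambda M_j>q_j$. If $j=0$, then $U_k(k,0)=M_1=y_w(0)$, so step has value $y_{w+1}(i)$. This exceeds $q_0=0$ by Lemma 2.

At age $N-1$, step has value at most $\lambda M$. Subadditivity gives $M\le q_a+M_{N-1-a}$. Hence jump $a$ has value $\lambda+q_a+\lambda M_{N-1-a}>\lambda M$. This proves the claim.

*Step 4: the inner iteration.* Start (1) from $U_k$ with this policy. The value at $o$ stays zero. At $(k,w)$ the update is $\theta_{m+1}=\lambda+\lambda\theta_m$ with $\theta_0=-1$, so
$$\theta_m(k,w)=S_m-1=y_m(0).$$
After $w$ steps, each state of age $j\le N-2$ therefore has value $q_j+\lambda S_{w-1}=M_{j+1}$. Block $k+1$, which has age $N-1$, follows (11) and ends with the values $y_w(i)$. Hence $\theta_w=U_{k+1}$.

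*Step 5: the stopping condition.* Let $\Delta_m=\theta_{m+1}-\theta_m=R_\pi^m\Delta_0$. Condition (2) is equivalent to $\Vert\Delta_m\Vert\le\alpha\Vert\Delta_0\Vert$.

At $(k+1,1)$ the vector $\Delta_0$ equals $-D$, where $D=\mu+(1+\delta)M$. Its other entries are $0$, $-(1-\lambda)M$, $q_j-M_j$ or $-y_w(i)$. All of these have modulus at most $M$, so $\Vert\Delta_0\Vert=D>M$.

On the states other than $o$, write $R_\pi=R_0+E$. Here $E$ is diagonal, with entry $-\delta$ where the policy steps and $0$ elsewhere. Each row of $R_0$ has a single nonzero entry, equal to $\mu$ or $\lambda$, at the target of the chosen action. Consequently
$$\Vert R_\pi^m-R_0^m\Vert\le(\mu+\delta)^m-\mu^m\le m\delta .$$
For $m\le w-1$, the entry of $R_0^m\Delta_0$ at $(k+1,m+1)$ is $-\mu^mD$. Thus
$$\Vert\Delta_m\Vert\ge(\mu^{w-1}-w\delta)D .$$
Every path of length $w$ in the graph of $R_0$ ends at $(k,w)$, where $\Delta_0=1$. Thus
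$$\Vert\Delta_w\Vert\le\mu^w+\big((\mu+\delta)^w-\mu^w\big)D .$$
Under (14), condition (2) fails for $m<w$ and holds strictly for $m=w$.

*Step 6: regularity and attraction.* For any policy, $R_\pi$ is block triangular. Its diagonal entry at $o$ is $\beta$, and its block on the other states has norm at most $\lambda+2\delta<\beta$. So $\beta$ is a simple, strictly dominant eigenvalue. The same triangular structure shows that the affine map given by one full period has a linear part with spectral radius less than one.

Now mix every transition distribution with the uniform distribution, using a small positive weight. The number $\beta$ remains an eigenvalue of every $R_\pi$, and by continuity it remains dominant. Keep the policies and step counts along the period fixed. The period map still has spectral radius less than one, and its fixed point $\tilde U_0$ is close to $U_0$.

The comparisons in Steps 3 and 5 are strict and finite in number, so they persist. The policies also remain suboptimal. Hence $\tilde U_0$ starts a periodic orbit of the perturbed MDP. The powers of the linear part of the period map tend to zero, so nearby starting points make the same comparisons and approach this orbit.

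Finally, add $\gamma\sum_{s'}P(s,a,s')\tilde U_0(s')-\tilde U_0(s)$ to each cost $g(s,a)$. This translates all iterates and all policy costs by $-\tilde U_0$, and preserves greedy policies and residuals. The orbit now starts at $0$. ∎

## 5 The Critical Over-Relaxation

We now show that Theorems 1 and 3 match. Write $H=1/(1-\gamma)$ and $\ell=1-\beta$. For $\nu\in[1/2,1)$ we have $1/H<\ell\le2/H$. All asymptotic relations below are uniform over the admissible $\nu$, $w$ and $\alpha$. Implied constants may depend on the quantities declared fixed.

**Lemma 4 (choice of parameters).** *Fix $C,\vartheta>0$. Let $\nu\in[1/2,1)$ and $2\le w\le CH$, and set*
$$\delta=\frac{(1+\vartheta)\,\ell^2}{(w-1)\beta^w},\qquad\lambda=\beta-3\delta .$$
*For $\gamma$ close enough to one, (9) and (10) hold and $N=O(H)$. The left-hand side of (14) is asymptotic to*
$$\frac{w}{w-1}\cdot\frac{(1+\vartheta)\,\ell^2}{1-\beta^w}.\tag{16}$$

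*Proof.* The number $\beta^w$ is bounded away from zero, so $w\delta=O(H^{-2})$. It follows that
$$1-\lambda\sim\ell,\qquad 1-\mu^w\sim1-\beta^w\sim\ell S_w,\qquad \mu^w-\lambda^w\sim(\mu+\delta)^w-\mu^w\sim w\delta\beta^w .$$
The identity $1/S_w=1-\lambda+\lambda^w/S_w$ gives $1/w\le1/S_w\le1/w+1-\lambda$. Hence $J\sim S_w(w-1)/w$, and
$$M\sim\frac{\ell S_w}{w\delta\beta^w}\sim\frac{1}{1+\vartheta}\cdot\frac{J}{1-\lambda}.$$
This proves (10). Since $M=O(H^2)$ and $\tau=O(H^{-2})$, (9) holds as well.

The inequality that defines $N$ is $1-\lambda^{N-1}>M(1-\lambda)/J$. Its right-hand side tends to $1/(1+\vartheta)$, so $N=O(H)$. Finally, the left-hand side of (14) is asymptotic to $w\delta\beta^w\big(\beta^w/(1-\beta^w)+1\big)$, which equals (16). ∎

### 5.1 The Residual Stopping Condition

Let $t_\alpha=\min\{1,\ln(1/\alpha)\}$ and
$$c(\alpha)=\frac{e^{t_\alpha}}{t_\alpha}=\begin{cases}e,&\alpha\le1/e,\\[2pt] \dfrac1{\alpha\ln(1/\alpha)},&\alpha>1/e.\end{cases}$$

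**Theorem 5 (cubic threshold).** *Fix $\varepsilon,\bar\alpha\in(0,1)$. There is $\gamma_0<1$ such that the following hold for all $\gamma\in(\gamma_0,1)$, $\alpha\in(0,\bar\alpha]$ and $\nu\in[1/2,1)$.*

1. *If $1-\nu\le(1-\varepsilon)\,c(\alpha)(1-\gamma)^3$, then iRich-PI converges to $V^*$ on every MDP with discount factor $\gamma$, from every $V_0$.*
2. *If $1-\nu\ge(1+\varepsilon)\,c(\alpha)(1-\gamma)^3$ and $\alpha\ge8(1-\gamma)^2$, then iRich-PI has a cycling instance with $O(H^2)$ states and $O(H)$ actions.*

*Proof.* Note that $t_\alpha$ is bounded away from zero and $c(\alpha)$ is bounded.

*Part 1.* Here $\eta\sim1-\nu=O(H^{-3})$ and $1-\zeta\sim1/H$. Each inner step multiplies the residual norm by at most $\zeta$, and (2) fails at step $w_k-1$. So $w_k$ belongs to $\mathcal W=\{w\ge1:\zeta^{w-1}>\alpha\}$.

For $w\in\mathcal W$, the number $t=(w-1)\ln(1/\zeta)$ is less than $\ln(1/\alpha)$, so $te^{-t}\le1/c(\alpha)$. Therefore
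$$B\le1+\frac1{c(\alpha)\ln(1/\zeta)}\sim\frac H{c(\alpha)},\qquad K\le(1+o(1))H .$$
This gives $(K+2)\eta\to0$ and $\eta(1+KB)\le(1-\varepsilon+o(1))/H$, which proves (4).

To check (3), suppose that $w\eta>1$. Using $1-\zeta\ge1/(2H)$ and $e^{-y}\le24/y^4$,
$$\zeta^w\le e^{-1/(2H\eta)}\le384H^4\eta^4=O(H^{-2})\,\eta^2 .$$
So (3) holds for $\gamma$ near one, and Theorem 1 applies.

*Part 2.* Put $\vartheta=\varepsilon/10$, $t=(1-\vartheta)t_\alpha$ and $w=\lceil t/\ell\rceil$. Take $\delta$ and $\lambda$ from Lemma 4. Then $\beta^w\sim e^{-t}$ and
$$\delta\sim(1+\vartheta)\frac{e^t}{t}\,\ell^3\le\frac{1+\vartheta}{1-\vartheta}\,c(\alpha)\,\ell^3 .$$
If $\eta>1/H$, then clearly $\delta\le\eta$. If $\eta\le1/H$, then $\ell\sim1/H$, and $\delta\le1-\nu\le\eta$ because $(1+\vartheta)/(1-\vartheta)<1+\varepsilon$. Since $\lambda+2\delta=\beta-\delta$, (13) holds.

The right-hand side of (14) is $e^{-t}+o(1)$. This exceeds $\alpha$, because $\alpha\le e^{-t_\alpha}$ and $t_\alpha-t$ is bounded away from zero. By (16), the left-hand side is $O(H^{-2})$, which suffices if $\alpha>1/e$. If $\alpha\le1/e$, then $t\ge0.9$, and the left-hand side is at most
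$$(1+o(1))\,\frac{1.1\cdot4}{1-e^{-0.9}}\,H^{-2}<8H^{-2}\le\alpha .$$
Theorem 3 now applies. ∎

This quantifies how much of the acceleration in [4] is compatible with a global guarantee. Fix $\alpha$, and suppose that $\nu\in[1/2,1)$ makes iRich-PI converge on all regular MDPs with discount factor $\gamma$. Then every policy of every such MDP satisfies
$$\rho(R_\pi)\ge\gamma-\eta(1-\gamma)\ge\gamma-(c(\alpha)+o(1))(1-\gamma)^4 .$$
Checking that $\rho(R_\pi)<\gamma$ for all policies does not certify convergence, since cycling instances pass this test.

### 5.2 A Fixed Number of Inner Steps

**Theorem 6 (threshold for Rich-OPI).** *Fix $\varepsilon\in(0,1)$ and $C>0$, and let*
$$\eta_w=\frac{(1-\gamma)^2}{(w-1)\gamma^w}.$$
*There is $\gamma_0<1$ such that the following hold for all $\gamma\in(\gamma_0,1)$, $2\le w\le CH$ and $\nu\in[1/2,1)$.*

1. *If $1-\nu\le(1-\varepsilon)\eta_w$, then Rich-OPI with $w$ inner steps converges to $V^*$ on every MDP with discount factor $\gamma$, from every $V_0$.*
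2. *If $1-\nu\ge(1+\varepsilon)\eta_w$, then it has a cycling instance with $O(wH)$ states and $O(H)$ actions. On this instance it also fails to converge from some $V_0$ with $TV_0\le V_0$.*

*Proof.* For Part 1, apply Theorem 1 with $\mathcal W=\{w\}$. We have $w\eta=O(H^{-2})$, which gives (3). Moreover, $K\sim H(w-1)/w$ and $B\sim w\gamma^w$, so $KB\sim1/(H\eta_w)\to\infty$. Hence $(K+2)\eta\to0$ and $\eta(1+KB)\le(1-\varepsilon+o(1))/H$, which gives (4).

For Part 2, use Lemma 4 with $\vartheta=\varepsilon/2$. If $\eta>1/H$, then $\delta=O(H^{-2})$ is less than $\eta$. If $\eta\le1/H$, then $\ell\sim1/H$ and $\beta^w\sim\gamma^w$, so $\delta\sim(1+\varepsilon/2)\eta_w$ and again $\delta\le\eta$. Theorem 3 gives the instance.

Adding a multiple of $\mathbf 1$ to a vector does not change its greedy policies. Since $R_\pi\mathbf 1=\beta\mathbf 1$, starting from $b\mathbf 1$ instead of $0$ only adds $b\beta^{kw}\mathbf 1$ to $V_k$. For large $b$ we have $T(b\mathbf 1)\le b\mathbf 1$. ∎

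With one inner step, every $1-\nu<(1-\gamma)/2$ is safe. A second inner step already reduces the safe range to $(1+o(1))(1-\gamma)^2$. The cubic threshold is reached at $w\sim H$.

The same results show how far the classical factor $1-\gamma\sigma$ can be exceeded.

**Corollary 7 (MDPs with self-transitions).** *Let $\sigma\in[0,1)$, and restrict attention to MDPs with $P(s,a,s)\ge\sigma$ for all $s,a$. Theorems 5 and 6 hold for this class once $\gamma$ and $\nu$, in their numerical conditions and size bounds, are replaced by*
$$\gamma'=\frac{\gamma(1-\sigma)}{1-\gamma\sigma},\qquad\nu'=\frac{\nu}{1-\gamma\sigma}.$$

*Proof.* We use a standard transformation (cf. [9]). Write $P^\pi=\sigma I+(1-\sigma)P'^\pi$ and $g=(1-\gamma\sigma)g'$. This is a bijection between the class and all MDPs with discount factor $\gamma'$. It satisfies
$$T_\pi V-V=(1-\gamma\sigma)(T'_\pi V-V).$$
So the method with $\nu$ on the first MDP and the method with $\nu'$ on the second have the same policy costs, greedy policies, iteration matrices, stopping decisions and iterates. If $P'$ is positive, so is $P$. ∎

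## 6 Numerical Evaluation

We evaluate the closed-form conditions of Theorems 1 and 3 at $\gamma=0.9$. No simulation is involved.

**Convergence.** Let $0.998\le\nu<1$, and let $\mathcal W$ contain all positive integers. Then $\eta\le1/499$, $\zeta\le0.904$, $K\le10.5$ and $B\le4.04$. Thus $(K+2)\eta<0.03$ and $\eta(1+KB)<0.09$, which gives (4). For $w>1/\eta\ge499$ we have $\zeta^w\le0.1/w^2\le0.1\eta^2$, which gives (3). Hence iRich-PI converges globally for every $\alpha$.

**Cycling.** Both parameter sets below satisfy (9) and (10).

| | Instance A | Instance B |
|---|---|---|
| $(\lambda,\delta,w)$ | $(0.8,\ 0.025,\ 5)$ | $(0.889,\ 0.005,\ 8)$ |
| $J$ | 2.362 | 4.494 |
| $M$ | 11.336 | 33.064 |
| $J/(1-\lambda)$ | 11.808 | 40.489 |
| $\tau$ | 0.182 | 0.050 |
| states, actions | 81, 16 | 129, 16 |
| (13) holds for | $0.7\le\nu\le0.975$ | $0.991\le\nu\le0.995$ |
| (14) holds for | $0.096\le\alpha\le0.33$ | $0.032\le\alpha\le0.41$ |

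Instance A covers the value $\nu=0.7$ from the policy evaluation benchmark of [4], together with the value $\alpha=0.1$ from its separate benchmarks of the full method. Instance B shows that, for $\alpha=0.1$, global convergence is first lost between $\nu=0.998$ and $\nu=0.995$. The inner solver contracts on every MDP for all $\nu>0.95$.

## 7 Conclusions

Accelerating the evaluation of every policy can destroy the convergence of inexact policy iteration. For Richardson's method with $\nu\in[1/2,1)$ and a fixed stopping parameter, the over-relaxation that is safe on all MDPs is $(c(\alpha)+o(1))(1-\gamma)^3$ as $\gamma\to1$. Restricting to regular MDPs, or to those on which the inner solver attains its best possible rate, does not enlarge this asymptotic range.

These are worst-case statements, and a particular MDP may tolerate much larger steps. The exact threshold at a fixed discount factor remains open. So does the threshold for a bounded number of states or actions, since our instances grow with the horizon.
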